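# The number of scalarizations needed to approximate the nondominated set: a tight bound for three criteria and a sharp threshold for $m$ criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Dächert and Klamroth proved that the nondominated set $Z_N$ of a discrete tricriteria problem can be generated with $\mathcal O(|Z_N|)$ scalarized subproblems. We ask whether $|Z_N|$ can be replaced by the smallest number $k$ of points that approximate $Z_N$ within an additive tolerance $\Delta$, when only such an approximation is wanted. For two criteria this is known to be possible. We consider algorithms that access the problem only through exactly solved scalarizations.

For three integer-valued criteria, $\Theta(k\log(\Delta+2))$ subproblems are necessary and sufficient in the worst case. The lower bound holds for arbitrary scalarizations and for randomized algorithms. The upper bound uses only $\varepsilon$-constraint problems and yields at most $16k$ points.

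For $m\ge3$ real-valued criteria, suppose that the algorithm may use the larger tolerance $c\Delta$. We show that the number of subproblems can be bounded by a function of $k$ if and only if $c>m-2$. For fixed $m$ and a fixed bound $K\ge 2^{m-1}$ on $k$, the number needed at $c=m-2+\delta$ is $\Theta(\log(1/\delta))$ as $\delta\to0$.

## 1 Introduction

Objective space methods for multicriteria optimization are usually compared by the number of single-objective subproblems that they solve. Dächert and Klamroth (2015) showed that, given a starting box, $3|Z_N|-2$ subproblems suffice for three criteria, and $2|Z_N|-1$ suffice with the $\varepsilon$-constraint method. Since a subproblem returns only one point, the order of these bounds is best possible for complete enumeration.

However, $Z_N$ is often very large while a few points describe it well. Dächert and Klamroth close by suggesting that their method be adapted to generate representative subsets. The natural improvement of their theorem would be a bound that is linear in the size of a smallest such subset. We determine how far this improvement is possible when quality is measured by approximate dominance.

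### 1.1 Terminology and Definitions

Let $Z\subset\mathbb R^m$ be the finite, non-empty set of feasible outcomes of a problem in which $m$ criteria are minimized. We write $z\leqq\bar z$ if $z_i\le\bar z_i$ for all $i$, and $z<\bar z$ if $z_i<\bar z_i$ for all $i$. The minimal elements of $Z$ form the nondominated set $Z_N$. The *ideal point* of a finite set is its componentwise minimum. We put $\mathbf 1=(1,\dots,1)$ and $\min\emptyset=\infty$. An instance is *integer* if $Z\subset\mathbb Z^m$.

**Definition 1.1 (Cover).** Let $\Delta\ge0$. A point $r$ *$\Delta$-covers* $z$ if $r\leqq z+\Delta\mathbf 1$. A set $R\subseteq Z$ is a *$\Delta$-cover* if every $z\in Z$ is $\Delta$-covered by a point of $R$. The smallest size of a $\Delta$-cover is denoted by $k_\Delta$.

In particular, $k_0=|Z_N|$. After taking logarithms of positive objectives, covers are the usual multiplicative approximate Pareto sets.

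**Definition 1.2 (Subproblem).** A *subproblem* has the form
$$\min\{\varphi(z): z\in Z\cap F\}$$
with an arbitrary set $F\subseteq\mathbb R^m$ and an arbitrary function $\varphi:F\to\mathbb R$. Solving it yields one optimal point or the answer that it is infeasible. It is an *$\varepsilon$-constraint problem* if $\varphi(z)=z_i$ for some $i$ and $F$ is given by upper bounds, strict or not, on the components of $z$.

An *algorithm* knows $m$ and $\Delta$, and it learns about $Z$ only by solving subproblems, which it chooses adaptively. It outputs some of the points returned to it. It has no control over which optimal point is returned.

The definition includes weighted sums, Tchebycheff methods and disjunctive constraints of any size. Providing the componentwise minimum and maximum of $Z$ in advance would reduce our lower bounds by at most $2m$.

### 1.2 Literature Review

For complete enumeration, Klamroth, Lacour and Vanderpooten (2015) extend the bound of Dächert and Klamroth to $\mathcal O(|Z_N|^{\lfloor m/2\rfloor})$ subproblems.

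Papadimitriou and Yannakakis (2000) construct approximate Pareto sets with an approximate feasibility test, the gap routine. Vassilvitskii and Yannakakis (2005) introduce the comparison with a smallest cover. In our terms, they obtain at most $4k_\Delta$ points for three criteria at any tolerance above $2\Delta$. They also show that efficient algorithms based on the gap routine achieve no constant factor at tolerance $\Delta$. Koltun and Papadimitriou (2007) treat explicitly given point sets.

Diakonikolas and Yannakakis (2009) observe that, for two criteria, a greedy method finds a smallest $\Delta$-cover with $2k_\Delta+\mathcal O(1)$ exact $\varepsilon$-constraint problems. At any tolerance above $\Delta$, they obtain $\mathcal O(k_\Delta)$ points for three criteria and lose a further logarithmic factor for more criteria. For $m\ge3$, the bounds on the number of calls in these works depend on the range of the objective values. Herzel et al. (2021) note that it is unknown whether approximately solved $\varepsilon$-constraint problems help to find small covers for $m\ge3$. We treat exactly solved ones.

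The lower bounds closest to ours are those of Daskalakis, Diakonikolas and Yannakakis (2016). They compare the number of weighted sum problems with the size of a smallest approximation of a convex bicriteria curve. We are not aware of an earlier bound of this kind for arbitrary scalarizations, or of earlier work on the threshold studied here.

### 1.3 Goals and Outline

In Section 2 we construct integer instances on which finding an $(m-2)\Delta$-cover of any size takes $\Omega(k_\Delta\log\Delta)$ subproblems, for fixed $m\ge3$. For $m=3$ and exponentially large $\Delta$, the construction also forces every deterministic algorithm to solve $N-3$ subproblems on an instance with at most $N$ points and $k_\Delta\le4$. Thus the order of the bound of Dächert and Klamroth cannot be improved deterministically even when four points suffice.

In Section 3 we match the logarithmic lower bound for three criteria. In Section 4 we match its dependence on $\Delta$ for every fixed $m$, with a polynomial dependence on $k_\Delta$. Section 5 treats real-valued criteria and proves the threshold $m-2$.

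## 2 Lower bounds for arbitrary scalarizations

### 2.1 A family of instances

Fix $m\ge3$, an integer $d\ge0$ and an integer $\Delta\ge m^d$. A *label* is a word $\beta\in\{0,\dots,m-1\}^d$. For $i=1,\dots,m$ its $i$-th *rank* is
$$\rho_i(\beta)=\sum_{l=1}^d\big((\beta_l+i)\bmod m\big)\,m^{d-l}.$$
Each $\rho_i$ is injective, and $0\le\rho_i(\beta)<\Delta$. These rankings form a lexicographic power of Condorcet's classical voting cycle.

We say that $\alpha$ *beats* $\beta$ if $\alpha\ne\beta$ and $\beta_l\equiv\alpha_l+1\pmod m$ at the first position $l$ where the two words differ. In this case exactly one $i^*\in\{1,\dots,m\}$ satisfies $\alpha_l+i^*\equiv m-1 \pmod m$, and
$$\rho_i(\alpha)<\rho_i(\beta)\qquad\text{for all }i\ne i^*. \tag{1}$$

Let $H=\{1,\dots,m-1\}$ and $D=m\Delta$. For a label $\beta$ and a proper subset $J\subsetneq H$, define the point $z(\beta,J)$ by
$$z_i(\beta,J)=\begin{cases}-D,& i\in J,\\ D\rho_i(\beta),& i\in H\setminus J,\\ |J|\Delta+\rho_m(\beta),& i=m.\end{cases}$$
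The last component of this point determines its label. We also use the unlabeled point $z^*=(-D,\dots,-D,(m-1)\Delta)$. For a label $\alpha$ let
$$C(\alpha)=\{z^*\}\cup\{z(\alpha,J):J\subsetneq H\},$$
$$Z(\alpha)=C(\alpha)\cup\{z(\beta,J):\alpha\text{ beats }\beta,\ J\subsetneq H\}.$$

**Example 2.1.** Let $m=3$, $d=1$, $\Delta=3$ and $\alpha=0$. Then
$$C(\alpha)=\{(9,18,0),\,(-9,18,3),\,(9,-9,3),\,(-9,-9,6)\}.$$
The other points of $Z(\alpha)$ are $(18,0,1)$, $(-9,0,4)$ and $(18,-9,4)$. Each of them is $3$-covered by a point of $C(\alpha)$. Neither they nor $z^*=(-9,-9,6)$ can $3$-cover the point $(9,18,0)$.

**Lemma 2.2.** *Let $C(\alpha)\subseteq Z\subseteq Z(\alpha)$. Then:*

1. *$C(\alpha)$ is a $\Delta$-cover of $Z$, so that $k_\Delta\le2^{m-1}$.*
2. *Every $(m-2)\Delta$-cover of $Z$ contains a point with label $\alpha$.*

*Proof.* Let $\alpha$ beat $\beta$, let $i^*$ be as in (1), and let $J\subsetneq H$.

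For the first claim we find a point of $C(\alpha)$ that $\Delta$-covers $z(\beta,J)$. In each of the following cases, the chosen point is no larger than $z(\beta,J)$ in the components of $H$, by (1). It remains to check the last component.

- If $i^*\in J\cup\{m\}$, take $z(\alpha,J)$. The last components differ by less than $\Delta$.
- If $i^*\in H\setminus J$ and $J\cup\{i^*\}\ne H$, take $z(\alpha,J\cup\{i^*\})$. Here $\rho_m(\alpha)<\rho_m(\beta)$, so its last component is less than $z_m(\beta,J)+\Delta$.
- If $H\setminus J=\{i^*\}$, take $z^*$. Here $z_m(\beta,J)+\Delta\ge(m-1)\Delta$.

For the second claim we show that neither $z^*$ nor $z(\beta,J)$ can $(m-2)\Delta$-cover $z(\alpha,\emptyset)$. For $z^*$ this follows from $\rho_m(\alpha)<\Delta$. If $H\setminus J$ contains an index $i\ne i^*$, then $z_i(\beta,J)\ge z_i(\alpha,\emptyset)+D$, and $D>(m-2)\Delta$. Otherwise $H\setminus J=\{i^*\}$. Then $|J|=m-2$ and $i^*\ne m$, and hence
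$$z_m(\beta,J)=(m-2)\Delta+\rho_m(\beta)>(m-2)\Delta+z_m(\alpha,\emptyset).\qquad\square$$

### 2.2 Deterministic algorithms

By Lemma 2.2 an algorithm has to find the label $\alpha$. An adversary can ensure that each subproblem fixes at most one digit of it.

**Theorem 2.3.** *Let $m\ge3$, $d\ge0$ and $\Delta\ge m^d$ be integers. Every deterministic algorithm that computes $(m-2)\Delta$-covers solves at least $d+1$ subproblems on some integer instance with $|Z|\le d+2^{m-1}$ and $k_\Delta\le2^{m-1}$.*

*Proof.* We maintain a word $\pi$, initially empty, and a set $Y$, initially $\{z^*\}$. Let $P$ consist of $Y$ and all points whose label begins with $\pi$.

We answer each of the first $d$ subproblems as if the feasible set were $P$. Suppose that the returned point has a label $\beta$ that begins with $\pi$. Then we add the point to $Y$ and append the digit $(\beta_{|\pi|+1}-1)\bmod m$ to $\pi$. This is possible because $|\pi|<d$ before each of these subproblems. The set $P$ only shrinks, and every label that begins with the current $\pi$ beats all labels in $Y$.

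Suppose that the algorithm stops after at most $d$ subproblems. Extend $\pi$ to a label $\alpha$ and put $Z=Y\cup C(\alpha)$. This set contains all returned points and is contained in every set $P$ that was used. Hence all answers were correct for $Z$.

We have $C(\alpha)\subseteq Z\subseteq Z(\alpha)$, and no returned point has label $\alpha$. By Lemma 2.2 the output is not an $(m-2)\Delta$-cover. So the algorithm poses a further subproblem, and the set $Z$ defined in the same way after $d$ answers is the required instance. $\square$

For $m=3$ and $d=N-4$, this gives the bound $N-3$ stated in Section 1.3.

### 2.3 Randomized algorithms

**Theorem 2.4.** *Let $m\ge3$, $n\ge1$ and $\Delta\ge1$ be integers. Suppose that a randomized algorithm returns an $(m-2)\Delta$-cover with probability at least $\theta$ on every integer instance with $n\le k_\Delta\le2^{m-1}n$. Then on one of these instances its expected number of subproblems is at least*
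$$\theta\,n\left(1+\frac{\lfloor\log_m\Delta\rfloor}{m}\right).$$

*Proof.* Let $d=\lfloor\log_m\Delta\rfloor$. Choose labels $\alpha^1,\dots,\alpha^n$ independently and uniformly, and put
$$Z=\bigcup_{h=1}^n\Big(Z(\alpha^h)+hD(\Delta+1)\,(1,-1,0,\dots,0)\Big).$$
Within one copy, each of the first two components varies by at most $D\Delta$. Hence no point $(m-2)\Delta$-covers a point of another copy. By Lemma 2.2 we have $n\le k_\Delta\le2^{m-1}n$. Moreover, a successful run receives, for every $h$, a point of copy $h$ with label $\alpha^h$.

We solve a subproblem as follows. List all points of $F$ that belong to $Z$ for some choice of the labels. Sort them by $\varphi$, breaking ties lexicographically, and test them in this order until one belongs to $Z$.

To test a point of copy $h$ with label $\beta$, read $\alpha^h$ from the left until it differs from $\beta$ or ends. This decides membership. Call a digit $\alpha^h_l$ a *hit* if $\beta_l\equiv\alpha_l^h+1\pmod m$ in the test in which this digit is read for the first time.

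Condition on the random choices of the algorithm and on all digits read earlier. A newly read digit is then uniformly distributed, so it is a hit with probability $1/m$. A successful run reads all $nd$ digits. The expected number of hits is therefore at least $\theta nd/m$.

A hit shows that $\alpha^h$ beats $\beta$, so the tested point is feasible and is returned at once. Thus a subproblem contains at most one hit. A subproblem that returns a point of copy $h$ with label $\alpha^h$ contains none, and a successful run has at least $n$ such subproblems. The expected number of subproblems is therefore at least $\theta nd/m+\theta n$. Some choice of the labels attains at least this average. $\square$

## 3 A matching box algorithm for $m=3$

Throughout this section $Z\subset\mathbb Z^3$, the tolerance $\Delta\ge0$ is an integer, and $k=k_\Delta$. Put $A=Z-\Delta\mathbf 1$. An $\varepsilon$-constraint problem over $A$ is also one over $Z$.

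We look for a small set $R\subseteq A$ such that every $z\in Z$ satisfies $a\leqq z$ for some $a\in R$. Then $R+\Delta\mathbf 1$ is a $\Delta$-cover. For the analysis we fix such a set $A^*$ of size $k$.

Like the $\varepsilon$-constraint variant of Dächert and Klamroth (2015) and the tricriteria method of Vassilvitskii and Yannakakis (2005), the algorithm sweeps along one criterion. We call the first component *time* and write $z'=(z_2,z_3)$. Vectors in this plane are indexed by $2$ and $3$.

### 3.1 The expiry time of a box

For $u\in(\mathbb Z\cup\{\infty\})^2$ and $t\in\mathbb Z\cup\{\infty\}$ let
$$Z(u,t)=\{z\in Z:z'<u,\ z_1\le t\}.$$
If this set is non-empty, let $y(u,t)$ be the ideal point of $\{z':z\in Z(u,t)\}$.

**Definition 3.1 (Expiry time).** Fix $u$ and an integer $t_0$. A time $t$ is *good* if $Z(u,t)=\emptyset$, or if some $a\in A$ satisfies $a_1\le t_0$ and $a'\leqq y(u,t)$. Otherwise $t$ is *bad*. The *expiry time* $\tau(u,t_0)$ is the smallest bad integer $t\ge t_0$, or $\infty$ if there is none.

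Every time before a good time is good. Three $\varepsilon$-constraint problems decide whether a time is good and provide the point $a$ if there is one.

Bisection over all times would make the cost depend on the range of the first criterion. The next lemma avoids this by choosing the component in which to bisect.

**Lemma 3.2.** *The expiry time can be computed with $\mathcal O(\log(\Delta+2))$ $\varepsilon$-constraint problems.*

*Proof.* If $\infty$ is good, then $\tau(u,t_0)=\infty$. So let $\infty$ be bad. Then $T=\min\{z_1:z\in Z,\ z'<u\}$ is finite. Put $t_1=\max\{t_0+\Delta,T\}$.

*Case 1: $t_1$ is bad.* If $t_1=t_0+\Delta$, we bisect on $\{t_0,\dots,t_0+\Delta\}$. Otherwise the expiry time is $T$, since all earlier times are good.

*Case 2: $t_1$ is good.* For $j\in\{2,3\}$ and an integer $\xi$, one subproblem gives
$$T_j(\xi)=\min\{z_1:z\in Z,\ z'<u,\ z_j<\xi\}.$$
For finite $t\ge T$ we have
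$$y_j(u,t)<\xi\iff t\ge T_j(\xi). \tag{2}$$
Let $\bar y=y(u,t_1)$. Choose $j\in\{2,3\}$ such that $t_2=T_j(\bar y_j-\Delta)$ is largest, and let $l$ be the other index.

We claim that $t_2$ is bad. This holds by assumption if $t_2=\infty$. Otherwise (2) gives $y(u,t_2)<\bar y-(\Delta,\Delta)$. Suppose that some $a\in A$ satisfies $a_1\le t_0$ and $a'\leqq y(u,t_2)$. Then $z=a+\Delta\mathbf 1\in Z$ satisfies $z_1\le t_1$ and $z'<\bar y<u$. This contradicts the definition of $\bar y$ and proves the claim.

On the other hand, $T_j(\bar y_j+1)\le t_1$ is good. Bisection on $\{\bar y_j-\Delta,\dots,\bar y_j+1\}$ therefore finds an integer $\xi$ such that $T_j(\xi+1)$ is good and $T_j(\xi)$ is bad. Compute
$$\eta=\min\{a_l:a\in A,\ a_1\le t_0,\ a_j\le\xi\}.$$
For $T_j(\xi+1)\le t<T_j(\xi)$ we have $y_j(u,t)=\xi$. The first of these times is good, so $\eta$ is finite. Such a time $t$ is bad exactly if $y_l(u,t)<\eta$, that is, if $t\ge T_l(\eta)$.

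Hence the first bad time is $\min\{T_j(\xi),T_l(\eta)\}$. It exceeds the good time $t_1\ge t_0$, so it is the expiry time. $\square$

### 3.2 The algorithm

A *staircase* is a finite set of pairwise incomparable points of the plane, ordered by increasing component $2$ and hence by decreasing component $3$. The algorithm maintains a staircase $S$ that contains the two dummy points $(-\infty,\infty)$ and $(\infty,-\infty)$.

Two consecutive points $s,\bar s$ of $S$ define a *box* $B=\{x\in\mathbb R^2:x<u(B)\}$ and two vectors
$$u(B)=(\bar s_2,s_3),\qquad v(B)=(s_2,\bar s_3).$$
A point $x\in\mathbb R^2$ lies in some box if and only if no $s\in S$ satisfies $s\leqq x$. The vector $v(B)$ is the lower corner of the part of $B$ that lies in no other box. This part is the planar version of the individual subset of Dächert and Klamroth.

To *insert* a point $x$ of a box means to delete all $s\geqq x$ from $S$ and to add $x$. The only new consecutive pairs are the two that contain $x$.

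Every box carries an opening time $t_0(B)$, an expiry time $\tau(B)$ and a *merge time*
$$\mu(B)=\min\{a_1:a\in A,\ a'\leqq v(B)\}.$$
To *open* $B$ at time $t$, we set $t_0(B)=t$ and compute $\tau(B)=\tau(u(B),t)$ and $\mu(B)$. If $\tau(B)>t$ and $Z(u(B),\tau(B)-1)\ne\emptyset$, where $\infty-1=\infty$, we also add to $R$ a point $a\in A$ with
$$a_1\le t_0(B),\qquad a'\leqq y(u(B),\tau(B)-1). \tag{3}$$
Such a point exists because $\tau(B)-1$ is good.

**Algorithm 1.**

1. Set $R=\emptyset$ and $t=\min\{a_1:a\in A\}-1$. Let $S$ consist of the dummy points, and open its only box at time $t$.
2. Let $t^+$ be the smallest of the values $\mu(B)$ and $\tau(B)$ over all current boxes. Set $t=\max\{t,t^+\}$. If $t=\infty$, return $R+\Delta\mathbf 1$.
3. *(Merge.)* If some box $B$ has $\mu(B)\le t$, add to $R$ a point that attains $\mu(B)$, and insert $v(B)$ into $S$. Recompute $\mu$ for the two neighbors of $B$ and go to Step 2.
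4. *(Split.)* Otherwise choose a box $B$ with $\tau(B)=t$, and put $y=y(u(B),t)$. Compute an optimal point $\hat a$ of
$$\min\{a_3:a\in A,\ a_1\le t,\ a_2\le y_2\}. \tag{4}$$
Add $\hat a$ to $R$ and insert $\hat a'$ into $S$. Open the two new boxes at time $t$ and go to Step 2.

A merge replaces exactly the two points that define $B$ by $v(B)$. Neither is a dummy point, since $\mu(B)$ is finite. The two neighbors of $B$ keep their upper bounds. We regard them as the same boxes as before, with unchanged $t_0$ and $\tau$.

All current boxes satisfy $t_0(B)\le t\le\tau(B)$, so the box required in Step 4 exists. Since $t$ is bad for this box, there is a point $q\in Z(u(B),t)$ with $q_2=y_2$. The point $q-\Delta\mathbf 1$ is feasible in (4). Hence $\hat a'<u(B)$, and the insertion is well defined and removes $B$.

**Lemma 3.3 (Correctness).** *If Algorithm 1 terminates, it returns a $\Delta$-cover.*

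*Proof.* Let $z\in Z$. Consider the state just before Step 2 first raises $t$ above $z_1$. Then $t_0(B)\le z_1<\tau(B)$ for all current boxes.

Every non-dummy point $s\in S$ satisfies $a'\leqq s$ for some $a\in R$ with $a_1\le t\le z_1$. If $s\leqq z'$ for such a point, then $a\leqq z$. Otherwise $z'$ lies in a box $B$, and $z\in Z(u(B),\tau(B)-1)$. The point (3) of this box then satisfies $a\leqq z$. $\square$

### 3.3 A linear bound on the number of boxes

**Lemma 3.4.** *Algorithm 1 performs at most $4k$ splits.*

*Proof.* Let $S^*_t$ be the staircase formed by the minimal elements of $\{o':o\in A^*,\ o_1\le t\}$. Let $W$ be the set of all vectors $(\bar s_2,s_3)$ such that $s,\bar s$ are consecutive in some $S_t^*$. If the points of $A^*$ are added in order of time, each creates at most two consecutive pairs. Hence $|W|\le2k$.

Consider a split of $B$ at time $t$, and write $u=u(B)$ and $y=y(u,t)$. Choose $q,r\in Z(u,t)$ with $q_2=y_2$ and $r_3=y_3$. By the choice of $A^*$, the staircase $S^*_t$ contains a point $\leqq q'$ and a point $\leqq r'$.

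Let $o'$ be the last point of $S_t^*$ with $o_2\le y_2$, where $o\in A^*$ and $o_1\le t$. Then $o$ is feasible in (4), so
$$\hat a_3\le o_3\le q_3<u_3.$$

*Case 1: $o_3>y_3$.* The point of $S_t^*$ that is $\leqq r'$ comes after $o'$. Therefore $o'$ has a successor $\bar s$ in $S^*_t$, and $y_2<\bar s_2\le r_2<u_2$. The vector $w=(\bar s_2,o_3)\in W$ satisfies $\hat a'\leqq w<u$.

Before the split, no point of $S$ is $\leqq w$. From the split on, some point of $S$ always is. Thus each $w\in W$ occurs at most once, and there are at most $2k$ splits of this kind.

*Case 2: $o_3\le y_3$.* Then $o'\leqq y<u$. Since $t$ is bad for $u$ and $t_0(B)$, we obtain
$$o'\in B,\qquad t_0(B)<o_1\le t.$$
We charge the split to $o$.

Suppose that three splits are charged to the same point $o$. They concern three different boxes, all of which contain $o'$ and were opened at times smaller than $o_1$. The first of these splits occurs at a time $t\ge o_1$, so all three boxes are present at that moment.

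Let $B^-,B^0,B^+$ be these boxes in the order of the staircase. Then
$$o_2<u_2(B^-)\le v_2(B^0),\qquad o_3<u_3(B^+)\le v_3(B^0).$$
Hence $\mu(B^0)\le o_1\le t$, and the algorithm would have performed a merge instead. So at most two splits are charged to each of the $k$ points of $A^*$. $\square$

**Theorem 3.5.** *Let $Z\subset\mathbb Z^3$ and let $\Delta\ge0$ be an integer. Algorithm 1 returns a $\Delta$-cover with at most $16k_\Delta$ points after $\mathcal O(k_\Delta\log(\Delta+2))$ $\varepsilon$-constraint problems.*

*Conversely, let $K\ge4$. Every algorithm that finds a $\Delta$-cover of any size, with probability at least $1/2$, on all integer instances with $k_\Delta\le K$ solves $\Omega(K\log(\Delta+2))$ subproblems in expectation on one of them.*

*Proof.* A split increases the number of boxes by at most one, and a merge decreases it by one. By Lemma 3.4 there are at most $4k$ splits, and therefore at most $4k$ merges. So the algorithm terminates, and it is correct by Lemma 3.3.

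At most $8k+1$ boxes are opened. The first contributes no point to $R$, because no $a\in A$ has $a_1\le t_0(B)$ for this box. Thus $|R|\le4k+4k+8k=16k$. Opening a box costs $\mathcal O(\log(\Delta+2))$ subproblems by Lemma 3.2. Each split or merge needs only a constant number of further subproblems.

For $\Delta\ge1$ the converse is Theorem 2.4 with $m=3$ and $n=\lfloor K/4\rfloor$. For $\Delta=0$, take any instance with $K$ nondominated points. $\square$

No general position assumption was used. If nondominated points are required, each returned point $r$ can be replaced by a minimizer of $z_1+z_2+z_3$ over $\{z\in Z:z\leqq r\}$.

## 4 Multicriteria case ($m\ge3$)

Let $Z\subset\mathbb Z^m$, let $\Delta\ge0$ be an integer, and fix a $\Delta$-cover $R^*$ of size $k=k_\Delta$. We show that the tolerance $(m-2)\Delta$ of Section 2 can be reached with a logarithmic dependence on $\Delta$.

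The following procedure extends the bicriteria greedy step by improving one criterion after another. Its parameters are $h\in\{m-1,m\}$ and $s\le t$ in $\mathbb Z\cup\{\infty\}$.

**Procedure Descend$(h,s,t)$.** Set $Q=\emptyset$ and repeat the following round.

1. Call $z\in Z$ *open* if $z_m\le t$ and no $q\in Q$ satisfies $q_i\le z_i+(h-1)\Delta$ for all $i\le h$. If no point is open, return $Q$. Otherwise let $p^1$ be an open point with smallest first component.
2. For $j=2,\dots,h$, let $p^j$ be an optimal point of
$$\min\{z_j:z\in Z,\ z\leqq p^{j-1}+\Delta\mathbf 1,\ z_m\le s+(j-1)\Delta\}. \tag{5}$$
If one of these problems is infeasible, report failure.
3. Add $p^h$ to $Q$.

The region searched in Step 1 is a union of sets $\{z:z_m\le t,\ z_i<u_i\text{ for }i\le h\}$, where each $u_i$ is $\infty$ or of the form $q_i-(h-1)\Delta$ with $q\in Q$. A round therefore takes at most $(|Q|+1)^m+m$ $\varepsilon$-constraint problems.

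**Lemma 4.1.** *Suppose that no $r\in R^*$ satisfies $s+\Delta<r_m\le t+\Delta$. Then Descend$(h,s,t)$ does not fail, and it returns after adding at most $k^{h-1}$ points.*

*Proof.* For every $z\in Z$ fix a point $r(z)\in R^*$ that $\Delta$-covers it. The point $r(p^{j-1})$ is feasible in (5). For $j=2$, its last component is at most $t+\Delta$ and hence at most $s+\Delta$. For $j>2$, it is at most $p_m^{j-1}+\Delta\le s+(j-1)\Delta$. So the procedure does not fail, and
$$p^j_j\le r_j(p^{j-1}).$$

Call $(r(p^1),\dots,r(p^{h-1}))$ the *type* of a round. Suppose that a later round, with points $\bar p^1,\dots,\bar p^h$, has the same type. For $2\le j\le h$ we obtain
$$\begin{aligned}p^h_j&\le p^j_j+(h-j)\Delta\le r_j(\bar p^{j-1})+(h-j)\Delta\\&\le\bar p^{j-1}_j+(h-j+1)\Delta\le\bar p^1_j+(h-1)\Delta.\end{aligned}$$
Since the set of open points only shrinks, we also have
$$p_1^h\le p^1_1+(h-1)\Delta\le\bar p_1^1+(h-1)\Delta.$$
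Thus $\bar p^1$ was not open, a contradiction. All rounds therefore have different types, and there are at most $k^{h-1}$ types. $\square$

**Theorem 4.2.** *Let $m\ge3$, let $Z\subset\mathbb Z^m$ and let $\Delta\ge0$ be an integer. An $(m-2)\Delta$-cover can be computed, without knowledge of $k_\Delta$, with at most $(2k_\Delta)^{\mathcal O(m^2)}\log(\Delta+2)$ $\varepsilon$-constraint problems.*

*Proof.* The hypothesis of Lemma 4.1 holds trivially for $s=t=\infty$. Hence Descend$(m,\infty,\infty)$ returns an $(m-1)\Delta$-cover $Q_0$ with at most $k^{m-1}$ points. If $\Delta=0$ we are done, so let $\Delta\ge1$.

We include $Q_0$ in the output. If $q\in Q_0$ covers $z$ with tolerance $(m-1)\Delta$ but $q\leqq z$ fails, then
$$q_i-(m-1)\Delta\le z_i<q_i\qquad\text{for some }i.$$
It therefore suffices to cover $m|Q_0|$ *slabs* $\{z\in Z:z_i\in I\}$, where each $I$ is an interval of $(m-1)\Delta$ integers. Consider one slab, and renumber the criteria so that $i=m$.

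Assume first that a number $K\ge k$ is known. To process an interval $\{s,\dots,t\}$, run Descend$(m-1,s,t)$ and abort it as soon as $|Q|>K^{m-2}$.

Suppose that the run returns $Q$. Then every $z\in Z$ with $s\le z_m\le t$ is $(m-2)\Delta$-covered by some $q\in Q$. For the first $m-1$ components this is the stopping condition, and for the last one we have $q_m\le s+(m-2)\Delta$. We add $Q$ to the output.

If the run fails or is aborted, we call the interval *unsuccessful* and process its two halves. By Lemma 4.1, an unsuccessful interval satisfies $s<r_m-\Delta\le t$ for some $r\in R^*$. So it has more than one element, and at most $k$ intervals are unsuccessful at each depth of the recursion. The depth is at most $\lceil\log_2((m-1)\Delta)\rceil$.

As $k$ is unknown, we try $K=1,2,4,\dots$ in turn. We abandon a value of $K$ when a one-element interval is unsuccessful, or when more than $K$ intervals of the same depth are. An attempt that is not abandoned covers the slab, and this happens for some $K<2k$.

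Each attempt makes at most $2K$ runs per depth, and each run costs $(2K)^{\mathcal O(m^2)}$ subproblems. Summing over depths, attempts and slabs gives the bound. $\square$

## 5 Real-valued criteria

The upper bounds carry over to real outcomes by the usual rounding to a grid.

**Lemma 5.1.** *Let $Z\subset\mathbb R^m$ and $\Delta,\delta>0$. Put $L=\lceil1/\delta\rceil$, $\gamma=\Delta/L$ and $\hat Z=\{\lceil z/\gamma\rceil:z\in Z\}$, rounding componentwise. Then:*

1. *$k_L(\hat Z)\le k_\Delta(Z)$.*
2. *Choosing one preimage of each point of a $jL$-cover of $\hat Z$ gives a $(j+\delta)\Delta$-cover of $Z$.*
3. *An $\varepsilon$-constraint problem over $\hat Z$ can be solved by one over $Z$, which also provides a preimage.*

*Proof.* The inequality $r_i\le z_i+\Delta$ implies $\lceil r_i/\gamma\rceil\le\lceil z_i/\gamma\rceil+L$, which gives the first claim. The inequality $\lceil r_i/\gamma\rceil\le\lceil z_i/\gamma\rceil+jL$ implies $r_i<z_i+j\Delta+\gamma$. As $\gamma\le\delta\Delta$, this gives the second claim.

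For an integer $b$, the bound $\lceil z_i/\gamma\rceil\le b$ is equivalent to $z_i\le\gamma b$. A minimizer of $z_i$ also minimizes $\lceil z_i/\gamma\rceil$. This gives the third claim. $\square$

**Theorem 5.2.** *Fix $m\ge3$, $c\ge0$ and $\Delta>0$, and consider the computation of a $c\Delta$-cover of a finite set $Z\subset\mathbb R^m$.*

1. *The number of subproblems can be bounded by a function of $k_\Delta$ if and only if $c>m-2$. For $c\le m-2$ it is unbounded already on instances with $k_\Delta\le2^{m-1}$.*
2. *Let $c=m-2+\delta$ with $0<\delta\le1/2$, and let $K\ge2^{m-1}$. On instances with $k_\Delta\le K$, the optimal worst-case number of subproblems is $\Theta(\log(1/\delta))$, with constants depending only on $m$ and $K$.*
3. *For $m=3$ the number in part 2 is $\Theta(K\log(1/\delta))$ with absolute constants. It is attained with covers of at most $16k_\Delta$ points.*

*The upper bounds hold for deterministic algorithms that use only $\varepsilon$-constraint problems. The lower bounds hold for arbitrary subproblems, and in expectation for randomized algorithms with success probability at least $1/2$.*

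*Proof.* The upper bounds follow by applying Theorems 4.2 and 3.5, with tolerance $L$, to the set $\hat Z$ of Lemma 5.1.

For the lower bounds, take the instances of Theorem 2.4 for an integer tolerance $\Delta'$, and multiply them by $\Delta/\Delta'$. If $c\le m-2$, every $c\Delta'$-cover is an $(m-2)\Delta'$-cover. Taking $n=1$ and letting $\Delta'$ grow proves the first claim.

If $c=m-2+\delta$, choose $\Delta'=\lceil1/\delta\rceil-1\ge1$. Then $\delta\Delta'<1$, so every $c\Delta'$-cover of an integer instance is again an $(m-2)\Delta'$-cover. Theorem 2.4 with $n=\lfloor K/2^{m-1}\rfloor$ gives the remaining lower bounds. $\square$

## 6 Conclusion

In the linear bound of Dächert and Klamroth, the number of nondominated points can be replaced by the size of a smallest $\Delta$-cover at the cost of a factor $\log(\Delta+2)$ for integer outcomes. No choice of scalarization avoids this factor. For real outcomes and $m\ge3$ criteria, a bound in terms of this size alone exists exactly when the tolerance is enlarged by a factor greater than $m-2$.

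We have not optimized the factor $16$ or tested Algorithm 1 numerically. For $m\ge4$ our bounds agree in their dependence on the tolerance but not in their dependence on $k_\Delta$, and the correct exponent of $k_\Delta$ remains open.
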